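# REGULARITY OF THE INTERVAL SYSTEMS THAT ENCLOSE THE ERROR IN COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Alefeld and Wang enclose the error of an approximate solution of a complementarity problem by a linear interval system, which can be made regular for H-matrices with positive diagonal. For arbitrary Jacobian bounds with positive diagonal, we show that it can be made regular exactly when a certain number μ is less than one. In general, μ is NP-hard to approximate within any constant factor. For symmetric bounds, a semidefinite program determines μ within a factor α ≈ 0.923, which comes from a Gaussian eigenvalue problem. This factor is exact for the program. Under the Small-Set Expansion Hypothesis, in its form for all small sets, it is NP-hard to improve.*

**Keywords** Complementarity problem; Error bound; H-matrix; Regular interval matrix; Semidefinite programming.

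**AMS Subject Classification** 90C33; 65G40; 90C22; 68Q17.

## 1. INTRODUCTION

Consider a continuously differentiable mapping $f:\mathbb R^n\to\mathbb R^n$. The complementarity problem $NCP(f)$ asks for a vector $x^*$ with

$$x^*\ge0,\qquad f(x^*)\ge0,\qquad (x^*)^Tf(x^*)=0. \tag{1.1}$$

For $f(x)=Mx+q$ we write $LCP(q,M)$. If $\Delta=\operatorname{diag}(\delta_i)$ with all $\delta_i>0$, then (1.1) is equivalent to $h_\Delta(x^*)=0$, where

$$h_\Delta(x):=\min\{x,\Delta f(x)\}.$$

The error of an approximate solution $\hat x$ can be estimated by verification tests [1], by norm bounds [7], and by componentwise bounds [23]. Alefeld and Wang [2] showed that it solves a system $Jy=h_\Delta(\hat x)$, where $J$ lies in an interval matrix $[J]_\Delta$ formed from bounds on $f'$. To enclose the solutions of this system, one wants $[J]_\Delta$ to be *regular*, that is, to contain no singular matrix. In [2], regularity is proved for H-matrices with positive diagonal and suitable $\Delta$. Two P-matrices outside this class are also considered there, and the method works for only one of them.

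In this article we ask for which data the method works, and how well these data can be recognized in polynomial time. The first question has an elementary answer. A regular $[J]_\Delta$ exists if and only if a maximum $\mu$ of $2^n$ Perron roots is less than one. The answer to the second question depends on symmetry. For general data, no constant-factor approximation of $\mu$ is possible unless P = NP. For symmetric data, the H-matrix condition determines $\mu$ within a factor 2, and the value $\sigma$ of a semidefinite program satisfies

$$\alpha\sigma\le\mu\le\sigma,\qquad \alpha:=\min_{0\le r\le1}\frac{2\lambda(r)}{1+r}\in(0.9229,\,0.9231). \tag{1.2}$$

Here $\lambda(r)$ is the norm of the Gaussian noise operator restricted to a half-line. It is known as the persistence exponent of the Gaussian autoregressive process [3]. Our main results are (1.2), the sharpness of $\alpha$ in (1.2), and, under Hypothesis 5.1 on small-set expansion, the NP-hardness of achieving any better factor.

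Regularity of general interval matrices is NP-hard to check [18], and interval versions of other matrix classes of complementarity theory are treated in [13]. The closest result to (1.2) that we know is the matrix cube theorem of Ben-Tal and Nemirovski [5]. Our program is a case of their relaxation, and their theorem gives the factor $2/\pi\approx0.637$ here. The rounding method of Goemans and Williamson [12] would give $0.878$.

Section 2 collects notation and known results. General data are treated in Section 3 and symmetric data in Section 4. The conditional hardness result is proved in Section 5. Examples and concluding remarks follow in Sections 6 and 7.

## 2. PRELIMINARIES AND NOTATIONS

Inequalities, absolute values, maxima and minima are taken componentwise, and $t_\pm:=\max\{\pm t,0\}$. We write $\rho(A)$ for the spectral radius, and $A\succeq0$ ($A\succ0$) if $A$ is symmetric positive semidefinite (definite). The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

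Suppose that $\underline{f'}\le f'(u)\le\overline{f'}$ on the segment from $\hat x$ to $x^*$. We call $\underline{f'},\overline{f'}$ the *data*. For $LCP(q,M)$, both equal $M$. Let $\Lambda$ be the diagonal part of $\underline{f'}$, and let $P,Q$ have zero diagonals and the entries

$$p_{ij}:=(\underline{f'}_{ij})_-,\qquad q_{ij}:=(\overline{f'}_{ij})_+\qquad(i\ne j).$$

The interval matrix of [2, Theorem 3.8] is

$$([J]_\Delta)_{ij}=\begin{cases}[-\delta_ip_{ij},\ \delta_iq_{ij}]&i\ne j,\\ [\min\{1,\delta_i\underline{f'}_{ii}\},\ \max\{1,\delta_i\overline{f'}_{ii}\}]&i=j.\end{cases}\tag{2.1}$$

If some $\underline{f'}_{ii}\le0$, it contains a matrix with a zero row. We therefore always assume $\underline{f'}_{ii}>0$ for all $i$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, with density $\varphi$ and distribution function $N$. For $|r|\le1$, define $T_r$ on $L^2(\gamma)$ by $\langle g,T_rh\rangle=\mathbb E\,g(X)h(Y)$, where $X,Y$ are standard Gaussian with correlation $r$. Its eigenfunctions are the Hermite polynomials, with eigenvalues $1,r,r^2,\dots$. We denote by $\chi_a$ the indicator of the upper half-line of Gaussian measure $a$.

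Functions on $(0,\infty)$ are extended by zero, and $K_r$ is the compression of $T_r$ to such functions. For them we put

$$\Psi_g(r):=\frac{\langle g,T_rg\rangle}{\|g\|^2}\quad(|r|\le1),\qquad \lambda(r):=\|K_r\|=\sup_{g\neq0}\Psi_g(r)\quad(0\le r\le1).$$

Each $\Psi_g$ is a power series with nonnegative coefficients, so it is convex on $[0,1]$. Hence $\lambda$ is convex and lower semicontinuous, and the minimum in (1.2) is attained. For $0\le r<1$, the operator $K_r$ is compact and positive semidefinite. By the min-max principle, its second eigenvalue is at most $r$.

Norms and inner products of functions on a finite set refer to the uniform probability measure. For $g=\sum_S\hat g(S)\prod_{i\in S}z_i$ on $\{\pm1\}^R$, put

$$U_rg:=\sum_S r^{\#S}\hat g(S)\prod_{i\in S}z_i,\qquad \operatorname{Inf}_i^k(g):=\sum_{S\ni i,\ \#S\le k}\hat g(S)^2 .$$

Each $\operatorname{Inf}_i^k$ is convex, and $\sum_i\operatorname{Inf}_i^k(g)\le k\|g\|^2$.

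**Theorem 2.1.** *Let $0<r<1$.*

1. *If $X,Y$ are standard Gaussian vectors in $\mathbb R^d$ with correlation $r$ or $-r$, then $\mathbb P(X\in A,Y\in B)\le\langle\chi_{\mathbb P(X\in A)},T_r\chi_{\mathbb P(Y\in B)}\rangle$ for measurable $A,B$.*
2. *Integrating a log-concave function over some of its variables gives a log-concave function.*
3. *$\|U_{-r}g\|_2\le\|g\|_{1+r^2}$.*
4. *For each $\varepsilon>0$ there are $k$ and $\tau_0>0$, independent of $R$, such that all $g,h:\{\pm1\}^R\to[0,1]$ with $\max_i\operatorname{Inf}_i^k(g)<\tau_0$ satisfy $\langle g,U_{-r}h\rangle\le\langle\chi_{\|g\|_1},T_r\chi_{\|h\|_1}\rangle+\varepsilon$.*

Statements 1–3 are due to Borell [6], Prékopa [19], and Bonami (see [17]). Statement 4 is a case of [8, Theorem 3.1], which builds on [16].

## 3. REGULARITY FOR *NCP(f)*

For $s\in\{\pm1\}^n$, let $(B_s)_{ij}:=p_{ij}$ if $s_i=s_j$ and $(B_s)_{ij}:=q_{ij}$ otherwise. Define

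$$\mu:=\max_s\rho(\Lambda^{-1}B_s),\qquad \nu:=\rho(\Lambda^{-1}\max\{P,Q\}).$$

Then $\mu\le\nu$, and the H-matrix assumption of [2] says that $\nu<1$. Multiplying the off-diagonal data by $t>0$ multiplies both numbers by $t$. The next result is obtained by the usual orthant decomposition of an interval system; see [22].

**Theorem 3.1.** *Let $\Gamma:=\min\{\Lambda,\Delta^{-1}\}$. Then $[J]_\Delta$ is regular if and only if $\rho(\Gamma^{-1}B_s)<1$ for all $s$. In particular, the following are equivalent:*

1. *$[J]_\Delta$ is regular for some $\Delta$;*
2. *$[J]_\Delta$ is regular for every $\Delta\le\Lambda^{-1}$;*
3. *$\mu<1$.*

*Proof.* Write $S=\operatorname{diag}(s_i)$. If $t:=\rho(\Gamma^{-1}B_s)\ge1$, then $\Delta S(\Gamma-B_s/t)S$ belongs to (2.1). It is singular by the Perron–Frobenius theorem.

Conversely, let $Jy=h$ with $J\in[J]_\Delta$, and choose $s$ with $Sy=|y|$. By (2.1) we have $\Delta^{-1}SJS\ge\Gamma-B_s$, and so

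$$(\Gamma-B_s)|y|\le\Delta^{-1}|h|. \tag{3.1}$$

If $\rho(\Gamma^{-1}B_s)<1$, it follows that

$$|y|\le(I_n-\Gamma^{-1}B_s)^{-1}\Gamma^{-1}\Delta^{-1}|h|. \tag{3.2}$$

Taking $h=0$ shows that $J$ is nonsingular. The equivalences hold because $\Gamma\le\Lambda$, with equality for $\Delta\le\Lambda^{-1}$. □

**Remark 3.2.** The role of $\Delta$ was left open in [2, Remark 3.1]. For the error bound (3.2), the choice $\Delta=\Lambda^{-1}$ is best for every $s$ and $\hat x$. Indeed, $\Gamma^{-1}\ge\Lambda^{-1}$, and the inequality $|\min\{a,tb\}|\le\max\{1,t\}|\min\{a,b\}|$ for $t>0$ gives $|h_{\Lambda^{-1}}(\hat x)|\le\Gamma^{-1}\Delta^{-1}|h_\Delta(\hat x)|$.

**Theorem 3.3.** *For every fixed integer $C\ge2$, it is NP-hard to distinguish $\mu\le1/C$ from $\mu\ge C$, even for $LCP(q,M)$ with unit diagonal.*

*Proof.* Given a digraph on $n$ vertices and distinct vertices $a,b,c,d$, it is NP-hard to decide whether there are vertex-disjoint paths from $a$ to $b$ and from $c$ to $d$ [11]. We may delete all loops and the arcs $(b,c)$ and $(d,a)$. Put $\varepsilon=1/(nC)$ and $L=(C/\varepsilon)^n$. Let $m_{ii}=1$, let $m_{ij}=-\varepsilon$ on the arcs, let $m_{bc}=m_{da}=L$, and let all other entries vanish.

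Along a cycle, $s$ changes sign an even number of times. Hence a simple cycle in the digraph of $B_s$ uses both entries $L$ or neither. If the two paths do not exist, these entries lie on no cycle, and $\rho(B_s)\le n\varepsilon=1/C$.

If the paths exist, take $s=1$ on the first and $s=-1$ elsewhere. Then $B_s$ has a cycle of some length $k\le n$ with product $L^2\varepsilon^{k-2}\ge C^k$. Thus $\rho(B_s)\ge C$. □

## 4. THE SPECIAL CASE OF SYMMETRIC DATA

In this section $\underline{f'}$ and $\overline{f'}$ are symmetric. Such bounds are available, for example, when $f$ is a gradient. The members of $[J]_\Delta$ need not be symmetric. Put $\|x\|_\Lambda^2:=x^T\Lambda x$ and

$$\mathcal E(x):=\sum_{i,j}\big(p_{ij}(x_ix_j)_++q_{ij}(x_ix_j)_-\big).$$

Since $\mathcal E(Sw)=w^TB_sw$ for $w\ge0$, we have

$$\mu=\max\{\mathcal E(x):\|x\|_\Lambda=1\}. \tag{4.1}$$

**Proposition 4.1.** *For symmetric data, $\nu/2\le\mu\le\nu$. If $\mu<1$, then*

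$$\|\hat x-x^*\|_\Lambda\le\frac{\|h_{\Lambda^{-1}}(\hat x)\|_\Lambda}{1-\mu}. \tag{4.2}$$

*Proof.* The average of $B_s$ over all $s$ is $(P+Q)/2$. Therefore

$$w^T(P+Q)w\le2\mu\|w\|_\Lambda^2\qquad(w\ge0), \tag{4.3}$$

which gives $\nu\le2\mu$. For (4.2), multiply (3.1) with $\Delta=\Lambda^{-1}$ by $|y|^T$, and use (4.1) and the Cauchy–Schwarz inequality. □

To obtain a closer estimate of $\mu$, consider the semidefinite program

$$\sigma:=\min\{t:\ t\Lambda-P-Q+W\succeq0,\ \ t\Lambda-P+Q-W\succeq0,\ \ W\text{ diagonal}\}. \tag{4.4}$$

Its dual maximizes $\frac12\operatorname{tr}((P+Q)Y+(P-Q)X)$ over $X,Y\succeq0$ with equal diagonals and $\operatorname{tr}(\Lambda X)=1$. Both programs are strictly feasible. For given $X$, an optimal $Y$ is $ww^T$ with $w_i=\sqrt{X_{ii}}$. Hence

$$\sigma=\max\sum_{i,j}w_iw_j\Big(p_{ij}\frac{1+u_i^Tu_j}2+q_{ij}\frac{1-u_i^Tu_j}2\Big), \tag{4.5}$$

where $w\ge0$, $\|w\|_\Lambda=1$, and the $u_i$ are unit vectors of any common dimension.

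We first locate $\alpha$. Let $g_c(x):=1+cx$ for $x>0$, and let $\theta:=\arccos(-r)$. The moments of a Gaussian pair over a quadrant give

$$2\pi\langle g_c,T_rg_c\rangle=\theta+c\sqrt{2\pi}\,(1+r)+c^2(\sin\theta+r\theta). \tag{4.6}$$

**Lemma 4.2.** *We have $0.9229<\alpha<0.9231$, and every minimizer in (1.2) lies in $(0,3/5)$.*

*Proof.* Let $g=g_c$, where $c>0$ and $c^2=(4\pi-6\sqrt3)/(4\pi-3\sqrt3)$. By (4.6),

$$\Psi_g'(\tfrac12)=\tfrac23\Psi_g(\tfrac12),\qquad m_1:=\Psi_g(\tfrac12)=0.692208\ldots,\qquad\Psi_g(\tfrac35)=0.73926\ldots.$$

Convexity gives $\lambda(r)\ge\Psi_g(r)\ge\frac23m_1(1+r)$. Thus $\alpha\ge\frac43m_1>0.9229$.

Let $X_1,X_2,X_3$ be jointly Gaussian with mean zero and covariances $2^{-|i-j|}$, and let $\Omega$ be the event that all three are positive. Then $\|K_{1/2}g\|^2=\omega_0+2c\omega_1+c^2\omega_2$. The orthant formula and Gaussian integration by parts give

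$$\begin{aligned}\omega_0&:=\mathbb P(\Omega)=\frac5{24}+\frac{\arcsin(1/4)}{4\pi},\\ \omega_1&:=\mathbb E[X_1;\Omega]=\frac1{\sqrt{2\pi}}\Big(\frac7{16}+\frac5{8\pi}\arcsin\frac1{\sqrt5}\Big),\\ \omega_2&:=\mathbb E[X_1X_3;\Omega]=\frac{\omega_0}4+\frac{\sqrt{15}+2\sqrt3}{16\pi}.\end{aligned}$$

Hence $m_2:=\|K_{1/2}g\|^2/\|g\|^2=0.479171\ldots$. All eigenvalues of $K_{1/2}$ except the first are at most $\frac12$, so $(K_{1/2}-\lambda(\frac12))(K_{1/2}-\frac12)$ is positive semidefinite. Testing it on $g$ gives Temple's bound

$$\lambda(\tfrac12)\le\frac{m_2-m_1/2}{m_1-1/2}<0.69232 .$$

Thus $\alpha\le\frac43\lambda(\frac12)<0.9231$.

The convex function $\Psi_g(r)-0.9231(1+r)/2$ is negative at $\frac12$ and positive at $\frac35$. It is therefore positive on $[\frac35,1]$, and this interval contains no minimizer. Neither is $0$ a minimizer, because $\lambda(0)=\frac12$. □

The next lemma is the main step. It shows that a single function achieves the factor $\alpha$ for all correlations, including the negative ones.

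**Lemma 4.3.** *There is a nonzero $\psi\ge0$ in $L^2((0,\infty),\gamma)$ such that*

$$\Psi_\psi(t)\ge\alpha\,\frac{1+t}2\qquad(-1\le t\le1). \tag{4.7}$$

*Proof.* Let $r$ be a minimizer in (1.2), and write $K=K_r$. By Lemma 4.2 we have $\lambda(r)>r$, so $\lambda(r)$ is a simple eigenvalue. Since $K$ has a positive kernel, the eigenfunction $\psi$ can be taken nonnegative.

Because $K_t$ is analytic in $t$, the function $\lambda$ is differentiable at $r$ [14]. On $[0,1]$, both sides of (4.7) are minorants of $\lambda$ that touch it at $r$. The right side is therefore a tangent of the convex function $\Psi_\psi$. This proves (4.7) on $[0,1]$.

For negative $t$ we compare $\psi$ with $g_1(x)=1+x$. Let $\mathcal C$ be the closed cone of nonnegative, nondecreasing functions $g$ on $(0,\infty)$ for which $g/g_1$ is nonincreasing. We claim that $K\mathcal C\subseteq\mathcal C$.

Let $g\in\mathcal C$ and $v=\sqrt{1-r^2}$. Then $Kg(x)=\mathbb E\,g(rx+vX)$ is nondecreasing. The quotient $Kg(x)/Kg_1(x)$ is the mean of $g/g_1$ under the density proportional to

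$$g_1(y)\exp\big((2rxy-y^2)/(2v^2)\big),\qquad y>0 .$$

These distributions increase stochastically with $x$, so the quotient is nonincreasing. It remains to show that $Kg_1/g_1$ is nonincreasing. With $u=rx/v$, we have $Kg_1(x)=(1+rx)N(u)+v\varphi(u)$, and

$$Kg_1-g_1\,(Kg_1)'=(1-r)N(u)+(v-r/v-u)\varphi(u)\ge\tfrac25N(u)-u\varphi(u).$$

Here we used $r<3/5$, which implies $v^2>r$. The last expression is positive, because $N(u)\ge\frac12+u\varphi(u)$ and $u\varphi(u)<\frac14$. This proves the claim. The functions $\lambda(r)^{-m}K^mg_1$ converge to a positive multiple of $\psi$, so $\psi\in\mathcal C$.

Scale $\psi$ so that $\int\psi\,d\gamma=\int g_1\,d\gamma$. Then $\psi-g_1$ has integral zero and changes sign at most once, from positive to negative. For $t\le0$, the function $T_t(\psi+g_1)$ is nonincreasing. Consequently

$$\langle\psi,T_t\psi\rangle-\langle g_1,T_tg_1\rangle=\langle\psi-g_1,T_t(\psi+g_1)\rangle\ge0 .$$

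For $-1<t\le0$ and $\theta=\arccos(-t)$, formula (4.6) reads

$$2\pi\langle g_1,T_tg_1\rangle=(1+t)\big(\sqrt{2\pi}+\theta+\cot(\theta/2)\big).$$

The function $\theta+\cot(\theta/2)$ is smallest at $\theta=\pi/2$, that is, at $t=0$. Therefore

$$\langle\psi,T_t\psi\rangle\ge(1+t)\langle g_1,T_0g_1\rangle=(1+t)\langle\psi,T_0\psi\rangle .$$

Since $\Psi_\psi(0)\ge\alpha/2$ is already proved, (4.7) follows. The case $t=-1$ is trivial. □

We now round a solution of (4.5) by applying a function to a random projection, as in [9, 12].

**Theorem 4.4.** *For symmetric data, $\alpha\sigma\le\mu\le\sigma\le\nu$.*

*Proof.* The choice $u_i=\pm1$ in (4.5) gives $\mu\le\sigma$. Each bracket in (4.5) is at most $\max\{p_{ij},q_{ij}\}$, so $\sigma\le\nu$.

Let $w$ and $u_i$ be optimal in (4.5). Take $\psi$ from Lemma 4.3 with $\|\psi\|^2=\frac12$. For a standard Gaussian vector $X$, put

$$x_i:=w_i\big(\psi(u_i^TX)-\psi(-u_i^TX)\big).$$

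Then $\mathbb E\|x\|_\Lambda^2=1$ and $\mathbb E(x_ix_j)_\pm=w_iw_j\Psi_\psi(\pm u_i^Tu_j)$. By (4.1) and (4.7), $\mu\ge\mathbb E\,\mathcal E(x)\ge\alpha\sigma$. □

**Corollary 4.5.** *Consider $LCP(q,M)$ with $M$ symmetric and with positive diagonal. If a diagonal matrix $W$ satisfies*

$$\langle M\rangle+W\succ0,\qquad M-W\succ0, \tag{4.8}$$

*then $[J]_\Delta$ is regular for all $\Delta\le\Lambda^{-1}$, and (4.2) holds with $\sigma$ in place of $\mu$. If there is no such $W$, then after the off-diagonal entries of $M$ are multiplied by $1/\alpha<1.084$, no $\Delta$ makes $[J]_\Delta$ regular.*

*Proof.* We have $\langle M\rangle=\Lambda-P-Q$ and $M=\Lambda-P+Q$. Thus (4.8) is solvable if and only if $\sigma<1$. Apply Theorems 3.1 and 4.4. □

**Remark 4.6.** Taking $\psi$ constant in the proof of Theorem 4.4 gives the constant $0.878\ldots$ of [12]. The theorem of [5] gives an $x$ with $\|x\|_\Lambda=1$ and $\mathcal E(x)+(\frac\pi4-\frac12)|x|^T(P+Q)|x|\ge\sigma$. With (4.3), this yields $\mu\ge\frac2\pi\sigma$.

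To show that $\alpha$ is exact, we need one more inequality. For a real random variable $\xi$, put

$$\xi_\pm^*:=\int_0^\infty\chi_{\mathbb P(\pm\xi>t)}\,dt .$$

Under $\gamma$, the function $\xi^*_\pm$ has the distribution of $\xi_\pm$.

**Lemma 4.7.** *If $0<r<1$ and $\mathbb E\xi^2<\infty$, then $2\langle\xi_+^*,T_r\xi_-^*\rangle\le\lambda(r)\,\mathbb E\xi^2$.*

*Proof.* Let $\Pi_a$ be multiplication by the indicator of $(a,\infty)$. The operator $A_{a,b}:=\Pi_aT_r\Pi_b$ is Hilbert–Schmidt. With $v=\sqrt{1-r^2}$ and $x_{2m+1}=x_1$, we have

$$t_m(a,b):=\operatorname{tr}(A_{a,b}A_{a,b}^*)^m=\int\prod_{i=1}^{2m}\frac1v\,\varphi\Big(\frac{x_{i+1}-rx_i}v\Big)\,dx,$$

where $x_i>a$ for odd $i$ and $x_i>b$ for even $i$. The function $t_m$ is symmetric, and it is log-concave by Theorem 2.1(2). Hence $t_m(a,-a)\le t_m(0,0)$. Taking $2m$-th roots and letting $m\to\infty$ gives $\|A_{a,-a}\|\le\lambda(r)$.

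We may assume that $\xi$ takes both signs with positive probability. Choose $a$ with $\gamma((a,\infty))=\mathbb P(\xi>0)$. Then $\xi_+^*=\Pi_a\xi_+^*$ and $\xi_-^*=\Pi_{-a}\xi_-^*$. Thus

$$2\langle\xi_+^*,T_r\xi_-^*\rangle\le2\lambda(r)\|\xi_+^*\|\,\|\xi_-^*\|\le\lambda(r)\,\mathbb E\xi^2 .\qquad\square$$

Let $(\iota,\iota')$ be an exchangeable pair of random indices, each index having positive probability. It defines symmetric data by $\Lambda_{ii}=\mathbb P(\iota=i)$, $P=0$, and $q_{ij}=\mathbb P(\iota=i,\iota'=j)$ for $i\ne j$. For $M=\Lambda+Q$, formula (4.1) becomes

$$\mu=\max_{x\ne0}\frac{\mathbb E(x_\iota x_{\iota'})_-}{\mathbb E\,x_\iota^2}. \tag{4.9}$$

The following construction is modeled on that of Feige and Schechtman [10] for the maximum cut problem.

**Theorem 4.8.** *The constant $\alpha$ in Theorem 4.4 cannot be increased, even for $LCP(q,M)$ with $M$ symmetric and nonnegative.*

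*Proof.* Let $r$ be a minimizer in (1.2), and let $X,Y$ be standard Gaussian vectors in $\mathbb R^d$ with correlation $-r$. Partition the unit sphere into finitely many cells of positive measure and diameter at most $\varepsilon$. Choose a point $u_i$ in cell $i$. Let $\iota$ and $\iota'$ be the cells of $X/\|X\|_2$ and $Y/\|Y\|_2$.

Taking all $w_i=1$ in (4.5) gives

$$\sigma\ge\frac12-\frac12\,\mathbb E\frac{X^TY}{\|X\|_2\|Y\|_2}-\varepsilon .$$

The right side tends to $(1+r)/2-\varepsilon$ as $d\to\infty$. On the other hand, for any $x$ and $\xi=x_\iota$, Theorem 2.1(1) and Lemma 4.7 give

$$\mathbb E(x_\iota x_{\iota'})_-=2\int_0^\infty\!\!\int_0^\infty\mathbb P(x_\iota>t,\ x_{\iota'}<-t')\,dt\,dt'\le2\langle\xi_+^*,T_r\xi_-^*\rangle\le\lambda(r)\,\mathbb E\xi^2 .$$

Hence $\mu\le\lambda(r)=\alpha(1+r)/2$. □

## 5. HARDNESS OF IMPROVING THE FACTOR

Let $G$ be the transition matrix of the random walk on a regular graph with vertex set $V$. For nonempty $Z\subseteq V$, put $|Z|:=\#Z/\#V$. The probability of staying in $Z$ for one step is

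$$\operatorname{st}(Z):=\langle1_Z,G1_Z\rangle/|Z| .$$

The Small-Set Expansion Hypothesis is due to Raghavendra and Steurer [20] and is unproved. We need the form that covers all sets up to a given size, as in [4].

**Hypothesis 5.1.** *For every $\eta\in(0,\frac12)$ there is $\beta\in(0,\eta]$ such that it is NP-hard to distinguish the following cases:*

- *(Y) some $Z$ with $|Z|\le\beta$ has $\operatorname{st}(Z)\ge1-\eta$;*
- *(N) every $Z$ with $|Z|\le\beta$ has $\operatorname{st}(Z)\le\eta$.*

Our reduction combines the hypercube test of [15] with the tuple construction of [20, 21]. A vector in (4.9) may be concentrated on a tiny set of indices. We therefore need two estimates whose errors are proportional to squared norms.

For $F:\{\pm1\}^R\to\mathbb R$ and given $k$, define

$$a_i(F):=\Big(\int_0^\infty2t\,\operatorname{Inf}_i^k(1_{F>t})\,dt\Big)^{1/2}.$$

Then $a_i$ is positively homogeneous, and $\sum_ia_i(F)^2\le k\|F\|^2$.

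**Lemma 5.2.** *Let $0<r<1$ and $\varepsilon>0$. There are $k$ and $\tau\in(0,1]$, independent of $R$, with the following property. Let $F$ be drawn at random from a finite set of functions on $\{\pm1\}^R$, and put $m=\mathbb E\|F\|^2$. If $\mathbb E\,a_i(F)\le\tau\sqrt m$ for all $i$, then*

$$2\langle\mathbb EF_+,U_{-r}\mathbb EF_-\rangle\le(\lambda(r)+\varepsilon)\,m. \tag{5.1}$$

*Proof.* We may assume $m=1$. Let $1/\zeta$ be a large integer, and define the $[0,1]$-valued functions

$$g_j^\pm:=\frac1\zeta\int_{j\zeta}^{(j+1)\zeta}\mathbb E\,1_{\pm F>t}\,dt,\qquad1\le j<\zeta^{-2}.$$

The remainders

$$w^\pm:=\mathbb EF_\pm-\zeta\sum_jg_j^\pm=\mathbb E\min\{F_\pm,\zeta\}+\mathbb E(F_\pm-1/\zeta)_+$$

satisfy $\|w^\pm\|_1\le2\zeta$ and $\|w^\pm\|_2\le1$. By Theorem 2.1(3) and Hölder's inequality,

$$\|U_{-r}w^\pm\|_2\le(2\zeta)^{(1-r^2)/(1+r^2)}.$$

Fix $\zeta$ so that this is at most $\varepsilon/8$. The left side of (5.1) is then at most

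$$2\zeta^2\sum_{j,l}\langle g_j^+,U_{-r}g_l^-\rangle+\varepsilon/2. \tag{5.2}$$

Take $k$ and $\tau_0\le1$ from Theorem 2.1(4) for the error $\varepsilon\zeta^2/4$, and put $\tau=\tau_0\zeta/2$. By convexity,

$$\operatorname{Inf}_i^k(g_j^+)\le\mathbb E\min\{1,a_i(F)^2/\zeta^2\}\le\mathbb E\,a_i(F)/\zeta<\tau_0 .$$

So Theorem 2.1(4) applies to each term of (5.2). Let $\xi=F(z)$, where $z$ is uniform and independent of $F$. Since $\|g_j^\pm\|_1\le\mathbb P(\pm\xi>j\zeta)$, we have $\zeta\sum_j\chi_{\|g_j^\pm\|_1}\le\xi_\pm^*$. Hence (5.2) is at most $2\langle\xi_+^*,T_r\xi_-^*\rangle+\varepsilon$, and Lemma 4.7 completes the proof. □

Let $H$ be the transition matrix that moves to a uniformly random vertex with probability $\varepsilon$, and makes a step of $G$ otherwise. We call a move of the first kind *fresh*.

**Lemma 5.3.** *Suppose that (N) holds and $\beta\,\#V\ge4$. Let $L\ge1$, and let $\phi:V\to[0,1]$ satisfy $\|\phi\|_1\le L\beta$. Then*

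$$\|H(\sqrt\phi\,b)\|\le7L\eta^{1/4}\|b\|\qquad\text{for all } b:V\to\mathbb R .$$

*Proof.* Put $Z=\{\phi>\sqrt\eta\}\cup\{H\phi>\sqrt\eta\}$ and $L'=2L/\sqrt\eta$. Then $|Z|\le L'\beta$.

Every nonempty $Z'\subseteq Z$ has $\operatorname{st}(Z')\le2L'\eta$. This is clear if $|Z'|\le\beta$. Otherwise, a random subset of $Z'$ with $l=\lfloor\beta\,\#V\rfloor$ elements has expected staying probability at least

$$\frac{l-1}{\#Z'-1}\operatorname{st}(Z')\ge\frac{\operatorname{st}(Z')}{2L'},$$

and (N) applies to that subset.

Let $g\ge0$ be supported in $Z$, and let $(v,v')$ be a random edge. Integrating over the level sets of $g^2$ gives $\mathbb E\min\{g(v),g(v')\}^2\le2L'\eta\|g\|^2$. Also, $\mathbb E\max\{g(v),g(v')\}^2\le2\|g\|^2$. Hence $\langle g,Gg\rangle\le2\sqrt{L'\eta}\,\|g\|^2$, and

$$\|1_ZH1_Z\|\le2\sqrt{L'\eta}+L'\eta .$$

Outside $Z$ we have $\phi\le\sqrt\eta$ and $(H(\sqrt\phi\,b))^2\le H\phi\cdot H(b^2)\le\sqrt\eta\,H(b^2)$. Splitting $H=1_ZH1_Z+1_ZH1_{V\setminus Z}+1_{V\setminus Z}H$, we obtain

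$$\|H(\sqrt\phi\,b)\|\le\big(2\sqrt{L'\eta}+L'\eta+2\eta^{1/4}\big)\|b\|\le7L\eta^{1/4}\|b\|.\qquad\square$$

**Theorem 5.4.** *Assume Hypothesis 5.1, and let $\alpha<\alpha'<1$. Then it is NP-hard to distinguish $\mu\ge1$ from $\mu\le\alpha'$ for $LCP(q,M)$, even if $M$ is symmetric, nonnegative and positive definite.*

*Proof.* Choose rational numbers $r\in(0,3/5)$ and $\varepsilon\in(0,1/50)$ such that

$$\lambda(r)+2\varepsilon\le\alpha't,\qquad t:=(1-5\varepsilon)(1+r)/2 .$$

This is possible by Lemma 4.2 and the continuity of $\lambda$ on $(0,1)$. Take $k,\tau$ from Lemma 5.2, and put $\ell=4k/\tau^2$ and $L=2\ell/\varepsilon^2$. Choose $\eta\le\varepsilon/2$ so small that

$$49\,\ell L^2\sqrt\eta\le\varepsilon,\qquad(1-\varepsilon)^{\varepsilon/(2\eta)}\le1/20 .$$

Take $\beta$ from Hypothesis 5.1, and put $R=\lfloor\varepsilon/\beta\rfloor\ge\varepsilon/(2\beta)$. We may assume $\#V\ge\max\{4/\beta,20R\}$.

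Draw $C\in V^R$ uniformly. Given $C$, draw $A,A'\in V^R$ independently, by a step of $H$ in each coordinate. Independently of these, draw uniform $z,z'\in\{\pm1\}^R$ with correlation $-r$ in each coordinate. Let $\iota,\iota'$ be the orbits of $(A,z)$ and $(A',z')$ under permutations of the $R$ positions.

This pair defines $\Lambda$ and $Q$ as in Section 4. The reduction outputs $M=t\Lambda+Q$, which is computable in polynomial time. If $\mu_0$ denotes the maximum in (4.9), then $\mu=\mu_0/t$. A vector $x$ indexed by the orbits defines functions $F_A(z):=x_\iota$ on $\{\pm1\}^R$.

*Case (Y).* Put $F_A(z)=z_i$ if $i$ is the only position with $A_i\in Z$, and $F_A=0$ if there is no unique such position. Then $\mathbb E\,x_\iota^2\le R|Z|$. For each $i$,

$$\mathbb P(A_i,A_i'\in Z)=\|H1_Z\|^2\ge\frac{\langle1_Z,H1_Z\rangle^2}{|Z|}\ge(1-\varepsilon)^2(1-\eta)^2|Z| .$$

Independently, all other entries of $A$ and $A'$ avoid $Z$ with probability at least $1-2\varepsilon$, and $z_iz_i'=-1$ with probability $(1+r)/2$. The resulting events are disjoint for different $i$. Thus $\mu_0\ge t$, and $\mu\ge1$.

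*Case (N).* Let $\mathbb E\,x_\iota^2=1$, and put $m(C)=\mathbb E[\|F_A\|^2\mid C]$. Then

$$\mathbb E[(x_\iota x_{\iota'})_-\mid C]=2\big\langle\mathbb E[(F_A)_+\mid C],\ U_{-r}\mathbb E[(F_A)_-\mid C]\big\rangle\le m(C).$$

Call $C$ *bad* if $\mathbb E[a_i(F_A)\mid C]>\tau\sqrt{m(C)}$ for some $i$. By Lemma 5.2,

$$\mathbb E(x_\iota x_{\iota'})_-\le\lambda(r)+\varepsilon+\mathbb E[m(C);\ C\text{ bad}]. \tag{5.3}$$

The set $\mathcal L(A):=\{i:a_i(F_A)>\tau\|F_A\|/2\}$ has at most $\ell$ elements. Permuting the positions of $A$ permutes this set in the same way. Put $b_i(A):=a_i(F_A)1_{i\in\mathcal L(A)}$. For bad $C$, some $i$ satisfies $\mathbb E[b_i(A)\mid C]>\tau\sqrt{m(C)}/2$. Therefore

$$\mathbb E[m(C);\ C\text{ bad}]\le\frac4{\tau^2}\sum_i\mathbb E\big(\mathbb E[b_i(A)\mid C]^2\big). \tag{5.4}$$

Fix $i$ and the entries $C_j$ with $j\ne i$. Write $A^v$ for $A$ with its $i$th entry replaced by $v$. Averaging over the other entries, put

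$$\phi(v):=\mathbb P(i\in\mathcal L(A^v)),\qquad b(v):=\big(\mathbb E\,b_i(A^v)^2\big)^{1/2}.$$

The Cauchy–Schwarz inequality gives $\mathbb E[b_i(A)\mid C]\le H(\sqrt\phi\,b)(C_i)$.

To estimate $\|\phi\|_1$, let $v$ be uniform. Let $\mathcal F$ consist of $i$ and the other positions at which the move was fresh. Given $\mathcal F$ and the entries outside it, the entries of $A^v$ in $\mathcal F$ are independent and uniform. By symmetry, $i\in\mathcal L(A^v)$ then has probability at most $\ell/\#\mathcal F$. Since $\#\mathcal F-1$ is binomial with parameters $R-1$ and $\varepsilon$,

$$\|\phi\|_1\le\ell\,\mathbb E\frac1{\#\mathcal F}\le\frac{\ell}{\varepsilon R}\le L\beta .$$

Apply Lemma 5.3 and average over the entries $C_j$. The right side of (5.4) is at most

$$\frac4{\tau^2}\,49L^2\sqrt\eta\ \sum_i\mathbb E\,b_i(A)^2\le49\,\ell L^2\sqrt\eta\le\varepsilon .$$

By (5.3), $\mu_0\le\lambda(r)+2\varepsilon$. Thus $\mu\le\alpha'$.

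*Positive definiteness.* The eigenvalues of $U_{-r}$ are at least $-r$. Conditioning on $C$ therefore gives $\mathbb E\,x_\iota x_{\iota'}\ge-r\,\mathbb E\,x_\iota^2$. If $\iota'=\iota$, then either $A'$ has no fresh entry or its first fresh entry occurs in $A$. Hence

$$\mathbb P(\iota'=\iota\mid\iota)\le(1-\varepsilon)^R+R/\#V\le\tfrac1{10}.$$

It follows that $x^TMx\ge(t-r-\frac1{10})\,\mathbb E\,x_\iota^2$, and $t-r>\frac15-5\varepsilon>\frac1{10}$. □

## 6. EXAMPLES

**Example 6.1. The Two P-Matrices of Alefeld and Wang.** Example 5.1 and Remark 3.13 of [2] concern

$$\begin{pmatrix}1&-4\\5&7\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}5&3&2\\5&5&3\\2&1&1\end{pmatrix}.$$

For the first matrix every $B_s$ is triangular, so $\mu=0$, although $\nu=\sqrt{20/7}$. Thus Proposition 4.1 needs symmetry. For the second matrix, the three nontrivial sign splittings give the squared Perron roots $7/5$, $6/5$ and $7/5$. Hence the singularity found in [2] for two choices of $\Delta$ occurs for every $\Delta$.

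**Example 6.2. A Symmetric Matrix with Constant Couplings.** Let $n\ge2$, $m_{ii}=t>0$, and $m_{ij}=1$ for $i\ne j$. Then

$$\nu=\frac{n-1}t,\qquad\mu=\frac{\sqrt{\lfloor n^2/4\rfloor}}t,\qquad\sigma=\frac n{2t}.$$

For the value of $\sigma$, take $W=(n/2-1)I_n$ in (4.4), and take equal $w_i$ and unit vectors with sum zero in (4.5). The factor 2 in Proposition 4.1 is therefore sharp as $n\to\infty$. For even $n$, test (4.8) gives the exact range $t>n/2$, whereas the H-matrix condition requires $t>n-1$. For $n=3$ we already have $\mu/\sigma=0.942\ldots$.

**Example 6.3. A Partition Problem.** Let $c_1,\dots,c_n$ be positive integers with sum $c$. Put $m_{ii}=c/(2c_i)$ and $m_{ij}=1$ for $i\ne j$. Then

$$\mu=\frac2c\max_{Z\subseteq\{1,\dots,n\}}\Big(\sum_{i\in Z}c_i\sum_{j\notin Z}c_j\Big)^{1/2}\le1 .$$

Equality holds if and only if the $c_i$ can be split into two parts of equal sum. So deciding $\mu<1$ for symmetric data is NP-hard without any hypothesis.

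## 7. CONCLUDING REMARKS

For data with positive diagonal, the interval system of [2] can be made regular exactly when $\mu<1$, and $\Delta=\Lambda^{-1}$ then suffices. The results on recognizing this condition are as follows.

- For general data, no polynomial-time test is accurate within a constant factor unless P = NP.
- For symmetric data, the H-matrix condition can lose a factor 2 in the size of the off-diagonal entries. The worst-case loss of the test $\sigma<1$ is exactly $1/\alpha\approx1.083$.
- Under Hypothesis 5.1 and P ≠ NP, no polynomial-time test for symmetric data has a smaller worst-case loss. We do not know whether P ≠ NP alone suffices.
- These results concern regularity. They do not determine the width of the narrowest enclosure of the solution set.
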